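\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{Mthm}{Main Theorem}
\newtheorem*{auxthm}{Auxiliary Theorem}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\step}[1]{\medskip\noindent Step #1:}

\begin{document}

\title{Market excess demand in large economies\\ with infinitely many commodities\\ and integrably bounded trades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study economies with an atomless space of agents, integrably bounded consumption and production sets, and a separable Banach commodity space whose positive cone is normal and has an interior point. With price dependent preferences, every weak*-to-norm continuous function obeying Walras' law is a market excess demand. With price independent preferences, this conclusion of the Sonnenschein--Mantel--Debreu theorem holds if and only if the commodity space is finite dimensional. More precisely, it holds for the functions that factor through a given operator if and only if the adjoint of that operator is absolutely summing. In a Hilbert commodity space, with price independent preferences, the possible derivatives of market excess demand at an interior price are exactly the compact perturbations of symmetric negative semidefinite operators. No smoothness or convexity of preferences is assumed. The last result rests on a dimension-free approximate law of demand for independent price shocks.

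\vspace{5mm}
\noindent
\textbf{JEL Classification Numbers:} C62, D11, D51.

\vspace{5mm}
\noindent
\textbf{Keywords:} Market excess demand, Sonnenschein--Mantel--Debreu theorem, Price dependent preferences, Absolutely summing operator, Slutsky conditions
\end{abstract}

\section{Introduction}

This paper asks how much of the Sonnenschein--Mantel--Debreu theorem survives in a large economy with infinitely many commodities and integrably bounded trades. Aumann's \cite{aumann} existence theorem was carried over to price dependent preferences by Greenberg et al.\ \cite{gsw}, and to separable Banach commodity spaces by Khan and Yannelis \cite{ky} and Podczeck \cite{pod}. Jang and Lee \cite{jl} combined the two extensions in a production economy whose consumption and production sets are weakly compact and integrably bounded. Their model raises two questions. Does price dependence allow market behavior that ordinary preferences do not? And what structure, if any, does market excess demand have?

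With finitely many commodities the answers are negative. Price dependence removes the usual restrictions on individual demand; see Pollak \cite{pollak} and Balasko \cite{balasko}. But aggregation removes them anyway. By Sonnenschein \cite{sonn}, Mantel \cite{mantel} and Debreu \cite{debreu}, any continuous function obeying Walras' law is, on a compact set of strictly positive normalized prices, the excess demand of an ordinary exchange economy. Diewert \cite{diewert} and Geanakoplos and Polemarchakis \cite{gp} showed that a remnant of the Slutsky conditions survives when there are fewer consumers than commodities. This gives nothing for a continuum of consumers.

The closest earlier work is that of Kehoe et al.\ \cite{klmz}, who studied smooth economies with infinitely many consumers and a Hilbert commodity space. They proved an analogue of the Sonnenschein--Mantel--Debreu theorem and used it to obtain robust indeterminacy. They also recovered generic local uniqueness when the space of consumers is sufficiently small. In another line of work, Vives \cite{vives}, Hayashi \cite{hayashi} and Wang \cite{wang} showed that income effects lose importance when commodities are numerous, under structural assumptions on preferences. Hildenbrand \cite{hild} derived the law of demand from the distribution of income. Our restrictions require no smoothness, separability or dispersion. They come from optimization and the integrable bound.

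We work in the model of \cite{jl}, with a normal positive cone, and prove two characterizations. The first is global. Fix a bounded operator \(R\) from a Banach space into the commodity space. Consider the functions \(R\varphi(p)\), where \(\varphi\) is weak*-to-norm continuous and the numeraire is adjusted to satisfy Walras' law. All of them are market excess demands for price independent preferences if the adjoint \(R^*\) is absolutely summing. Otherwise this is so only for a meagre set of \(\varphi\). Taking for \(R\) the identity, we find that the Sonnenschein--Mantel--Debreu conclusion fails in this model for \emph{every} infinite dimensional commodity space. Price dependent preferences, on the other hand, produce all these functions. Within this class of functions, therefore, price dependence can be detected from market excess demand exactly when there are infinitely many commodities.

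The second characterization is local and concerns a Hilbert commodity space. An operator is the derivative of a market excess demand at an interior price if and only if it is symmetric and negative semidefinite up to a compact operator. This holds for price independent preferences. It also holds for the weak* continuous price dependence of \cite{jl}, provided that more of the numeraire is always desirable and feasible. Thus aggregation preserves the Slutsky conditions modulo compact operators, and it preserves nothing else about the derivative. In particular a surjective derivative is invertible. For smooth consumers with uniformly controlled derivatives, the necessity of this form follows by adding up Slutsky equations, and the idea of obtaining determinacy from such control of the population goes back to \cite{klmz}. Here individual demands may jump, and only the aggregate is differentiated.

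Two observations drive the restrictions. First, under the weak axiom the length of an agent's net trade can oscillate rapidly with prices, but its direction cannot. Second, the cost of reaching a fixed utility level is a concave Lipschitz function of prices, so it is nearly constant under many small independent shocks. The converse constructions use Debreu's \cite{debreu} idea that a net trade function can be multiplied by a positive scalar function without losing rationality; see also Geanakoplos \cite{gean}.

Section 2 collects notation and the outside results that we use, and Section 3 describes the economy. Section 4 states the theorems and proves the lemmas. Sections 5 and 6 prove the auxiliary theorem and the main theorems. Section 7 gives examples and discusses the scope of the results.

\section{Notation and Definitions}

All Banach spaces are real. We write \(E^*\) for the dual of \(E\) and \(p\cdot x\) for the value of \(p\in E^*\) at \(x\). The dot also denotes the inner product of a Hilbert space. For a real number \(r\), let \(r^+=\max\{r,0\}\). Vector integrals are Bochner integrals. A correspondence \(F\) from a probability space into \(E\) is \emph{integrably bounded} if \(\sup\{\norm{x}:x\in F(t)\}\) is dominated by an integrable function of \(t\).

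A closed convex cone \(E_+\) is \emph{normal} if there is a constant \(C\) such that \(0\le x\le y\) implies \(\norm{x}\le C\norm{y}\). In that case every element of \(E^*\) is a difference of two elements of the dual cone \(E^*_+\) \cite[V.3]{sw}. The positive cone of a Banach lattice is normal.

For a compact metrizable space \(\Delta\) and a Banach space \(W\), we denote by \(C(\Delta,W)\) the space of continuous functions from \(\Delta\) to \(W\) with the supremum norm. A set is \emph{meagre} if it is a countable union of nowhere dense sets.

\begin{Def}
Let \(R:W\to E\) be a bounded linear operator. Its adjoint \(R^*\) is absolutely summing if there is \(\pi<\infty\) such that, for every finite family \(q_1,\dots,q_m\) in \(E^*\),
\begin{equation}\label{summing}
\sum_{i=1}^m\norm{R^*q_i}\le \pi\sup_{x\in E,\ \norm{x}\le1}\ \sum_{i=1}^m|q_i\cdot x|.
\end{equation}
\end{Def}

The following facts are in \cite[Chapters 2--4]{djt}. The identity of a Banach space is absolutely summing if and only if the space is finite dimensional (Dvoretzky--Rogers). An operator between Hilbert spaces is absolutely summing if and only if it is Hilbert--Schmidt. Every absolutely summing operator factors through a Hilbert space, and every operator from an \(L^1\)-space to a Hilbert space is absolutely summing (Grothendieck).

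We also use the Efron--Stein inequality \cite[Theorem 3.1]{blm}. Let \(F\) be a square integrable function of independent random variables \(\xi_1,\dots,\xi_n\), and let \(F^{(j)}\) be its value when \(\xi_j\) is replaced by an independent copy. Then
\begin{equation}\label{es}
\operatorname{Var}F\le\sum_{j=1}^n\Ex\big[\big((F-F^{(j)})^+\big)^2\big].
\end{equation}

\section{The Model}

Commodity bundles lie in a separable Banach space \(E\ne\{0\}\), ordered by a closed normal cone \(E_+\) with an interior point \(v\). We call \(v\) the numeraire. Fix \(c>0\) such that \(y\le c\norm{y}v\) for all \(y\in E\). Prices range over
\[
\Delta=\{p\in E_+^*:p\cdot v=1\}.
\]
We have \(\norm{p}\le c\) on \(\Delta\). We give \(\Delta\) the weak* topology, in which it is compact and metrizable. A \emph{continuous} function from \(\Delta\) to a Banach space is thus weak*-to-norm continuous. For \(p\in\Delta\) put
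\[
\Pi_p\,y=y-(p\cdot y)v .
\]
Then \(p\cdot\Pi_py=0\) and \(\norm{\Pi_p}\le\kappa:=1+c\norm{v}\). The map \((p,y)\mapsto\Pi_py\) is continuous when \(E\) has its norm topology.

The agents form a fixed complete atomless probability space \((T,\mathcal T,\mu)\). Agent \(t\) has a consumption set \(X(t)\subset E_+\), a production set \(Y(t)\subset E\), an endowment \(e(t)\in X(t)\) and a utility function \(U_t:X(t)\times\Delta\to\R\). The function \(e\) is integrable. By an \emph{economy} we always mean such data satisfying the assumptions of \cite{jl}:

\begin{itemize}
\item[A.1] \(X\) is integrably bounded and has convex, weakly compact values.
\item[A.2] \(Y\) is integrably bounded and has weakly compact values.
\item[A.3] \(e(t)-X(t)\) meets the interior of \(E_+\) for each \(t\).
\item[A.4] (i) Each \(U_t\) is continuous for the product of the weak and weak* topologies. (ii) A maximizer \(x\) of \(U_t(\cdot,p)\) over \(X(t)\) satisfies \(x\ge e(t)+y\) for all \(y\in Y(t)\). Every weak neighborhood of any other point of \(X(t)\) contains a strictly better point of \(X(t)\).
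\item[A.5] The map \((t,x,p)\mapsto U_t(x,p)\) is product measurable.
\item[A.6] The graph of \(X\) is measurable.
\item[A.7] The graph of \(Y\) is measurable.
\item[A.8] Each \(Y(t)\) contains \(0\).
\end{itemize}

An economy is \emph{price independent} if no \(U_t\) depends on \(p\). It is \emph{convex} if all \(U_t(\cdot,p)\) are quasi-concave and all \(Y(t)\) are convex. It is an \emph{exchange economy} if \(Y(t)=\{0\}\) for all \(t\).

Let \(V_t(p)\) be the maximum of \(U_t(\cdot,p)\) on the budget set
\[
\{x\in X(t):p\cdot x\le p\cdot e(t)+\max p\cdot Y(t)\}.
\]
The maximizers are the bundles \emph{demanded} at \(p\). The maximizers of \(p\) on \(Y(t)\) are the plans \emph{supplied} at \(p\). A \emph{net trade} of \(t\) at \(p\) is a vector \(x-e(t)-y\) with \(x\) demanded and \(y\) supplied. The market excess demand \(Z(p)\) is the set of integrals \(\int_T(f-e-g)\,d\mu\), where \(f\) and \(g\) are integrable, and \(f(t)\) is demanded and \(g(t)\) supplied at \(p\) for almost all \(t\). A price \(p\) is an equilibrium price when \(Z(p)\) meets \(-E_+\).

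\begin{Def}
An economy rationalizes a function \(z:\Delta\to E\) if \(z(p)\in Z(p)\) for all \(p\). It generates \(z\) if \(Z(p)=\{z(p)\}\) for all \(p\). It has volume at most \(M\) if there is an integrable function \(M(\cdot)\) with integral at most \(M\) such that \(\norm{x-e(t)-y}\le M(t)\) for all \(x\in X(t)\) and \(y\in Y(t)\).
\end{Def}

By A.1 and A.2, every economy has finite volume. We prove restrictions for all rationalized functions, and we prove the converses by generating the functions. Saturation of the space of agents, which \cite{jl} uses for existence, is allowed but plays no role.

One restriction will be extended to price dependent preferences under a further assumption:

\begin{itemize}
\item[A.9] (i) \(U_t(x+\varepsilon v,p)>U_t(x,p)\) whenever \(\varepsilon>0\) and \(x,x+\varepsilon v\in X(t)\). (ii) For each \(t\) there is \(\varepsilon(t)>0\) such that \(x+\varepsilon(t)v\in X(t)\) for every \(x\) that \(t\) demands at some price.
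\end{itemize}

All the economies that we construct satisfy A.9.

\section{Results}

Our first theorem determines the classes of functions on which the Sonnenschein--Mantel--Debreu conclusion holds.

\begin{Mthm}\label{global}
Let \(W\) be a Banach space and \(R:W\to E\) a bounded linear operator. For \(\varphi\in C(\Delta,W)\) put \(z_\varphi(p)=\Pi_pR\varphi(p)\).
\begin{itemize}
\item[(i)] If \(R^*\) is absolutely summing, every \(z_\varphi\) is generated by a price independent convex exchange economy.
\item[(ii)] If \(R^*\) is not absolutely summing, then for each \(M\) the set of \(\varphi\) such that \(z_\varphi\) is rationalized by a price independent economy of volume at most \(M\) is nowhere dense in \(C(\Delta,W)\). Hence price independent economies rationalize \(z_\varphi\) only for a meagre set of \(\varphi\).
\item[(iii)] In both cases, every \(z_\varphi\) is generated by a convex exchange economy of identical agents with price dependent preferences.
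\end{itemize}
\end{Mthm}

By the facts in Section 2, the condition in (i) says that \(R\) is Hilbert--Schmidt when \(W\) and \(E\) are Hilbert spaces. When \(E\) is the space of continuous functions on a compact metric space, it says that \(R\) factors through a Hilbert space.

Let \(\mathcal Z\) be the Banach space of all \(z\in C(\Delta,E)\) with \(p\cdot z(p)=0\) for every \(p\).

\begin{cor}\label{smd}
If \(E\) is finite dimensional, every \(z\in\mathcal Z\) is generated by a price independent economy. If \(E\) is infinite dimensional, price independent economies rationalize only a meagre subset of \(\mathcal Z\). In both cases, economies with price dependent preferences generate all of \(\mathcal Z\).
\end{cor}

\begin{proof}
Take for \(R\) the identity and use the Dvoretzky--Rogers theorem. The map \(\varphi\mapsto z_\varphi\) is a bounded projection of \(C(\Delta,E)\) onto \(\mathcal Z\). So a subset of \(\mathcal Z\) with nowhere dense preimage is itself nowhere dense.
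\end{proof}

For the second theorem let \(H\) be an infinite dimensional separable Hilbert space, and let
\begin{equation}\label{hilbert}
E=\R\times H,\qquad E_+=\{(s,y):s\ge\norm{y}\},\qquad v=(1,0),
\end{equation}
with the Hilbert norm on \(E\). Then \(\Delta=\{(1,h):\norm{h}\le1\}\). Given \(z:\Delta\to E\), we write \(\zeta(h)\) for the \(H\)-component of \(z(1,h)\). The other component is determined by Walras' law.

\begin{Mthm}\label{local}
In the commodity space \eqref{hilbert}, let \(\norm{h_0}<1\) and let \(J\) be a bounded operator on \(H\). The following are equivalent.
\begin{itemize}
\item[(a)] \(J=S+K\), where \(S\) is self-adjoint and negative semidefinite and \(K\) is compact.
\item[(b)] Some price independent convex economy generates a function \(z\) such that \(\zeta\) is continuously differentiable on the open unit ball, \(\zeta(h_0)=0\) and \(D\zeta(h_0)=J\).
\item[(c)] Some economy which is price independent or satisfies A.9 rationalizes a function \(z\) such that \(\zeta\) has Fr\'echet derivative \(J\) at \(h_0\).
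\end{itemize}
\end{Mthm}

\begin{cor}\label{det}
In the situation of (c), if \(J\) is surjective then it is invertible. If moreover \(\zeta(h_0)=0\), then \(h_0\) is a norm isolated zero of \(\zeta\).
\end{cor}

\begin{proof}
Compact perturbations preserve semi-Fredholm operators and their index \cite[IV.5]{kato}. So \(S=J-K\) has closed range of finite codimension. Being self-adjoint, \(S\) has index zero, and hence so does \(J\). Thus \(J\) is invertible. The last claim follows from the definition of the derivative.
\end{proof}

The restriction in Main Theorem \ref{local} comes from an inequality that holds in every commodity space of Section 3, including the finite dimensional ones. A \emph{random price with independent shocks} is a random vector \(\tilde p=p_0+\xi_1+\dots+\xi_n\) with values in \(E^*_+\setminus\{0\}\), where \(p_0\) is fixed and the \(\xi_j\) are independent and take finitely many values in \(E^*\). Its \emph{width} \(\sigma\ge0\) is defined by
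\begin{equation}\label{width}
\sigma^2=\sup_{\norm{x}\le1}\ \sum_{j=1}^n\big(\max \xi_j\cdot x-\min\xi_j\cdot x\big)^2,
\end{equation}
where the maximum and minimum are taken over the values of \(\xi_j\). For example, \(n\) orthogonal shocks of size \(n^{-1/2}\) in a Hilbert space move the price by a distance \(1\), yet have width at most \(2n^{-1/2}\). In a price independent economy we extend \(z\), \(V_t\) and net trades to \(E^*_+\setminus\{0\}\) by homogeneity of degree zero.

\begin{auxthm}
Let a price independent economy of volume at most \(M\) rationalize \(z\). Let \(\tilde p\) be a random price with independent shocks and width \(\sigma\).
\begin{itemize}
\item[(i)] If \(\tilde p'\) has the same distribution as \(\tilde p\), then whatever their joint distribution,
\begin{equation}\label{law}
\Ex\big[\big((\tilde p-\tilde p')\cdot z(\tilde p)\big)^+\big]\le 9M\sigma .
\end{equation}
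\item[(ii)] For each \(\delta\in(0,1)\) there is a compact convex set \(C\subset E\) such that, with probability at least \(1-\delta\),
\[
z(\tilde p)\in C\quad\text{and}\quad \tilde p\cdot z(\tilde p)\le\min\tilde p\cdot C+18M\sigma/\delta .
\]
\end{itemize}
\end{auxthm}

Part (i) is an approximate law of demand. Part (ii) says that, at most prices, the market nearly minimizes expenditure over one fixed set, as a single compensated consumer would.

We now prove the lemmas. The first two concern restrictions on an individual.

\begin{lma}\label{rp}
Fix an agent \(t\) in an economy.
\begin{itemize}
\item[(i)] Every net trade \(w\) at \(p\) satisfies \(p\cdot w=0\).
\item[(ii)] If the economy is price independent, \(w\) is a net trade at \(p\) and \(V_t(p')\le V_t(p)\), then \(p'\cdot w\ge0\).
\item[(iii)] Assume A.9. If \(p_k\to p_0\), \(p'_k\to p_0\), \(V_t(p_k')\le V_t(p_k)\) and \(w_k\) is a net trade at \(p_k\), then \(\liminf_k p_k'\cdot w_k\ge0\).
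\end{itemize}
\end{lma}

\begin{proof}
Let \(w=x-e(t)-y\) be a net trade at \(p\). The budget constraint gives \(p\cdot w\le0\). Suppose that \(U_t(\cdot,p')=U_t(\cdot,p)\) and \(p'\cdot w<0\). Then \(w\notin E_+\), so by A.4(ii) every weak neighborhood of \(x\) contains a better bundle. Also \(p'\cdot x<p'\cdot e(t)+\max p'\cdot Y(t)\). Hence \(V_t(p')>V_t(p)\). This proves (ii), and the case \(p'=p\) proves (i).

If (iii) fails, then \(p_k'\cdot w_k\le-\varepsilon\) along a subsequence, for some \(\varepsilon\in(0,\varepsilon(t)]\). Write \(w_k=x_k-e(t)-y_k\). The bundle \(x_k+\varepsilon v\) lies in \(X(t)\) and is affordable at \(p'_k\), so
\[
U_t(x_k+\varepsilon v,p'_k)\le V_t(p_k')\le V_t(p_k)=U_t(x_k,p_k).
\]
Along a further subsequence \(x_k\) converges weakly to some \(x\), and \(x,x+\varepsilon v\in X(t)\). By A.4(i), \(U_t(x+\varepsilon v,p_0)\le U_t(x,p_0)\). This contradicts A.9(i).
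\end{proof}

Call a family of vectors \(x(p)\), indexed by some prices, \emph{consistent} if \(p\cdot x(p)=0\) for each \(p\) and there is no pair with both \(p'\cdot x(p)<0\) and \(p\cdot x(p')<0\). This is a form of the weak axiom. By Lemma \ref{rp}, the net trades of an agent in a price independent economy are consistent.

\begin{lma}\label{rigid}
Let \(q_1,\dots,q_m\in E^*\) vanish at \(v\), and suppose that \(s=\sup_{\norm{x}\le1}\sum_i|q_i\cdot x|\) is positive. There are a non-empty finite set \(\Gamma\) and distinct prices \(p_{\gamma i}\in\Delta\), for \(\gamma\in\Gamma\) and \(1\le i\le m\), such that every consistent family \(x_{\gamma i}=x(p_{\gamma i})\) in the unit ball of \(E\) satisfies
\begin{equation}\label{rigidineq}
\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\sum_{i=1}^m|q_i\cdot x_{\gamma i}|\le3s .
\end{equation}
\end{lma}

\begin{proof}
Let \(F\) be the span of the \(q_i\). By normality, \(q_i=r_i(p_i^+-p_i^-)\) with \(r_i\ge0\) and \(p_i^\pm\in\Delta\). Let \(p_0\) be the average of these \(2m\) prices. Then \(\Delta\) contains a neighborhood of \(p_0\) in \(p_0+F\). Take a basis \(f_1,\dots,f_d\) of \(F\), and list its non-zero integer combinations as \(h_1,h_2,\dots\).

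Given an integer \(L\ge1\), say that \(h\) \emph{splits} an \(m\)-tuple \((x_i)\) if \(h\cdot x_i<-1/L\) and \(h\cdot x_{i'}>1/L\) for some \(i,i'\). We claim that, for some \(L\), every tuple in the unit ball which is split by none of \(h_1,\dots,h_L\) satisfies
\begin{equation}\label{unsplit}
\sum_i|q_i\cdot x_i|\le2s .
\end{equation}
If not, take a counterexample \((x_i^L)\) for each \(L\). Regard \(x_i^L\) as a functional on \(F\), and pass to a subsequence along which it converges to some \(y_i\in F^*\), for every \(i\). No \(h_l\) satisfies \(y_i(h_l)<0<y_{i'}(h_l)\). By homogeneity and density, no element of \(F\) does. Hence the \(y_i\) lie on one ray, so there is \(j\) with \(y_i\in[0,1]\,y_j\) for all \(i\). It follows that
\[
2s\le\sum_i|y_i(q_i)|\le\sum_i|y_j(q_i)|=\lim_L\sum_i|q_i\cdot x_j^L|\le s,
\]
a contradiction. Fix \(L\) as in the claim.

Let \(\Gamma=\{\sum_ak_af_a:k_a\in\{1,\dots,N\}\}\). The number of cosets of \(\mathbb Zh_l\) which meet \(\Gamma\) is at most the number of \(\gamma\in\Gamma\) with \(\gamma-h_l\notin\Gamma\), which is \(O(N^{d-1})\). Choose \(N\) so that these numbers, summed over \(l\le L\), are at most \(|\Gamma|/m\). Choose \(\rho>0\) with \(m\rho<1\) and \(m\rho\norm{f_1}<1/L\). For small \(\tau>0\) the points
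\[
p_{\gamma i}=p_0+\tau(\gamma+i\rho f_1)
\]
are distinct and lie in \(\Delta\).

Take a consistent family in the unit ball, and \(h=h_l\) with \(l\le L\). Suppose that \(h\) splits both \((x_{\gamma i})_i\) and \((x_{\gamma' i})_i\), where \(\gamma'=\gamma+kh\) and \(k\ge1\). Choose \(i,i'\) with \(h\cdot x_{\gamma i}<-1/L\) and \(h\cdot x_{\gamma'i'}>1/L\). Since
\[
p_{\gamma'i'}-p_{\gamma i}=\tau\big(kh+(i'-i)\rho f_1\big),
\]
we get \(p_{\gamma'i'}\cdot x_{\gamma i}<0\) and \(p_{\gamma i}\cdot x_{\gamma'i'}<0\). This contradicts consistency. So each coset of \(\mathbb Zh\) contains at most one \(\gamma\) whose tuple is split by \(h\).

Therefore \eqref{unsplit} holds for all but at most \(|\Gamma|/m\) of the tuples. For each remaining tuple the sum is at most \(ms\). This gives \eqref{rigidineq}.
\end{proof}

We turn to the constructions. A \emph{type} is a quadruple \((X,Y,U,e)\) with the following properties. It meets the requirements that A.1--A.4, A.8 and A.9 place on a single agent. The set \(Y\) is convex, and \(U\) is the restriction of a continuous function on \(E\times\Delta\) which is quasi-concave in its first variable. Finally, the type has exactly one net trade at each price.

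A finite or countable list of types is \emph{summable} if
\[
\sum_n\sup\{\norm{x}+\norm{y}:x\in X_n,\ y\in Y_n\}<\infty .
\]
Such a list defines a convex economy. Partition \(T\) into sets \(T_n\) of measure \(\mu_n>0\), and give the agents in \(T_n\) the data \((X_n/\mu_n,\ Y_n/\mu_n,\ U_n(\mu_n\,\cdot,\cdot),\ e_n/\mu_n)\). Assumptions A.1--A.9 hold, since the norm and weak Borel sets of \(E\) coincide. This economy generates the sum of the net trade functions of the types. Its volume is at most \(\sum_n\sup\{\norm{x-e_n-y}:x\in X_n,\ y\in Y_n\}\).

\begin{lma}\label{type}
Let \(z\in\mathcal Z\) and \(\rho>0\) satisfy \(\norm{z}\le\rho\). Let \(u:E\times\Delta\to\R\) be continuous. Suppose that each \(u(\cdot,p)\) is quasi-concave, is strictly increasing in the direction \(v\), and has \(z(p)\) as its only maximizer on \(\{x:p\cdot x\le0\}\). Then there is a type with net trade function \(z\) such that \(Y=\{0\}\), \(e=2c\rho v\), \(U(x,p)=u(x-e,p)\), and \(\norm{x-e}\le\kappa\rho\) on \(X\).
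\end{lma}

\begin{proof}
Let \(Q\) be the closed convex hull of \(z(\Delta)\cup\{0\}\), and put
\[
X=e+Q+[-c\rho,c\rho]\,v .
\]
This set is convex and norm compact, so its weak and norm topologies agree. Every \(q\in Q\) satisfies \(q\ge-c\rho v\), so \(X\subset E_+\). The point \(e-c\rho v\) gives A.3. The only bundle demanded at \(p\) is \(e+z(p)\), and A.9 holds with \(\varepsilon(t)=c\rho\).

It remains to check A.4(ii). A maximizer over \(X\) must have the form \(e+q+c\rho v\), so it is at least \(e\). Next suppose that \(u(x',p)>u(x,p)\). Choose \(\delta>0\) with \(u(x'-\delta v,p)>u(x,p)\). For \(\theta\in(0,1]\),
\[
u\big((1-\theta)x+\theta x',p\big)>u\big((1-\theta)x+\theta(x'-\delta v),p\big)\ge u(x,p).
\]
As \(X\) is convex, every non-maximal point of \(X\) is a limit of better points of \(X\).
\end{proof}

Fix \(\bar p\in\Delta\) and define \(\ell(y)=\bar p\cdot y-2c\norm{\Pi_{\bar p}y}\). This function is concave and Lipschitz, with \(\ell(0)=0\) and \(\ell(y+rv)=\ell(y)+r\). For \(p\in\Delta\) we have
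\[
p\cdot y=\bar p\cdot y+p\cdot\Pi_{\bar p}y\ge\ell(y)+c\norm{\Pi_{\bar p}y}.
\]
Hence
\begin{equation}\label{ell}
\ell(y)\le p\cdot y,\qquad\text{and}\qquad \ell(y)\ge0\ge p\cdot y\ \text{ implies }\ y=0 .
\end{equation}

\begin{lma}\label{utility}
Let \(z\in\mathcal Z\). Suppose that there are continuous functions \(V:\Delta\to\R\), \(\beta:\Delta\to[\frac12,\frac32]\) and \(D:\Delta\times\Delta\to\R_+\), with \(D(p,p')=0\) exactly when \(p=p'\), such that
\begin{equation}\label{identity}
p\cdot z(p')=\beta(p')\big[V(p')-V(p)+D(p,p')\big]\quad\text{for all }p,p'\in\Delta .
\end{equation}
Then there is a function \(u\) as in Lemma \ref{type} which does not depend on \(p\).
\end{lma}

\begin{proof}
Let \(\Psi(r)=\max\{r/2,3r/2\}\). For \(x\in E\) and \(s\in\R\) define
\[
\Phi(x,s)=\max_\lambda\Big[\ell\Big(x-\int_\Delta z\,d\lambda\Big)-\int_\Delta\Psi(s-V)\,d\lambda\Big],
\]
where \(\lambda\) runs over the Borel probability measures on \(\Delta\). These form a compact set on which the bracket is continuous, so the maximum exists. The bracket is jointly concave in \((x,\lambda)\), so \(\Phi\) is concave in \(x\). Moreover \(\Phi\) is Lipschitz, \(\Phi(x+rv,s)=\Phi(x,s)+r\), and \(\Phi(x,s')\le\Phi(x,s)-(s'-s)/2\) for \(s'>s\).

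Let \(u(x)\) be the unique \(s\) with \(\Phi(x,s)=0\). Then \(u(x)\ge s\) if and only if \(\Phi(x,s)\ge0\). The function \(u\) is Lipschitz, quasi-concave and strictly increasing in the direction \(v\).

Taking for \(\lambda\) the point mass at \(p\) shows that \(u(z(p))\ge V(p)\). Now suppose that \(p\cdot x\le0\) and \(u(x)\ge V(p)\). Let \(\lambda\) attain the maximum in \(\Phi(x,V(p))\), and put \(y=x-\int z\,d\lambda\). By \eqref{ell} and \eqref{identity},
\begin{align*}
\int\Psi(V(p)-V)\,d\lambda&\le\ell(y)\le p\cdot y\le-\int p\cdot z\,d\lambda\\
&\le\int\Psi(V(p)-V)\,d\lambda-\frac12\int D(p,\cdot)\,d\lambda .
\end{align*}
So \(\lambda\) is the point mass at \(p\). The chain now reads \(0\le\ell(y)\le p\cdot y\le0\). By \eqref{ell}, \(y=0\), that is, \(x=z(p)\).
\end{proof}

\begin{lma}\label{series}
Let \(\omega>0\), let \(w_n\in E\) satisfy \(\sum_n\norm{w_n}\le\omega\), and let \(b_n:\Delta\to[-1,1]\) be continuous. There is a summable list of price independent types with \(Y=\{0\}\) whose net trades add up to \(\Pi_p\sum_nb_n(p)w_n\). The resulting economy has volume at most \(8\kappa^2\omega\).
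\end{lma}

\begin{proof}
Choose non-zero vectors \(x_k\) with dense linear span and \(c\sum_k\norm{x_k}^2\le\omega\). Put
\begin{equation}\label{G}
Gp=\sum_k(p\cdot x_k)\,x_k=\sum_k\frac{p\cdot x_k}{c\norm{x_k}}\;c\norm{x_k}x_k .
\end{equation}
On \(\Delta\) this is a series of the same kind as the given one, and \(\norm{Gp}\le\omega\). Merging the two series, we write
\[
\sum_nb_n(p)w_n+Gp=\sum_{n\ge1}b'_n(p)w'_n,
\]
where the \(b_n':\Delta\to[-1,1]\) are continuous and \(\sum_n\norm{w_n'}\le2\omega\). Let \(\eta_n=2^{-n-1}\) and
\[
z_n^\pm(p)=\big(1\pm\tfrac12b'_n(p)\big)\,\Pi_p\big(\pm w'_n-\eta_nGp\big).
\]
Then \(z_n^+(p)+z_n^-(p)=\Pi_p\big(b_n'(p)w_n'-2\eta_nGp\big)\). Since \(\sum_n2\eta_n=1\), these functions have the required sum.

Because \(p\cdot\Pi_{p'}y=(p-p')\cdot y\), each \(z_n^\pm\) satisfies \eqref{identity} with \(\beta=1\pm\frac12b_n'\) and
\[
V(p)=\mp\,p\cdot w_n'+\frac{\eta_n}2\sum_k(p\cdot x_k)^2,\qquad
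D(p,p')=\frac{\eta_n}2\sum_k\big((p-p')\cdot x_k\big)^2 .
\]
Apply Lemmas \ref{utility} and \ref{type} to \(z_n^\pm\), with \(\rho_n=\frac32\kappa(\norm{w_n'}+\eta_n\omega)\). The list is summable, and the volume is at most \(2\kappa\sum_n\rho_n\le8\kappa^2\omega\).
\end{proof}

\section{Proof of the Auxiliary Theorem}

We first treat one agent. The slack \(d\) below will be needed for price dependent preferences.

\begin{lma}\label{conc}
Let \(\tilde p\) be a random price with independent shocks, width \(\sigma\) and support \(\Omega\). Let \(\tilde p'\) have the same distribution. Let \(x:\Omega\to E\), \(V:\Omega\to\R\) and \(M,d\ge0\) satisfy \(\norm{x(p)}\le M\) and
\[
V(p')\le V(p)\quad\Longrightarrow\quad p'\cdot x(p)\ge-d
\]
for all \(p,p'\in\Omega\). Then \(\Ex\big[(-\tilde p'\cdot x(\tilde p))^+\big]\le9M\sigma+d\).
\end{lma}

\begin{proof}
For \(k\ge1\), let \(c_k\) be the least value of \(V\) with \(\Pb(V(\tilde p)\le c_k)\ge2^{-k}\). Put \(c_0=+\infty\). The events \(A_k=\{c_k\le V(\tilde p)<c_{k-1}\}\) form a partition, and \(\Pb(A_k)\le2^{1-k}\). For \(p'\in\Omega\) define
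\[
F_k(p')=\max\big\{(-p'\cdot x(p)-d)^+:p\in\Omega,\ V(p)\ge c_k\big\}.
\]

This is a maximum of finitely many affine functions of \(p'\) whose slopes lie in the ball of radius \(M\) in \(E\). Let \(y\) be the slope of one that attains the maximum at \(\tilde p\). Changing \(\xi_j\) alone lowers \(F_k(\tilde p)\) by at most \(\max\xi_j\cdot y-\min\xi_j\cdot y\). By \eqref{es} and \eqref{width},
\[
\operatorname{Var}F_k(\tilde p)\le M^2\sigma^2 .
\]
By hypothesis \(F_k\) vanishes on \(\{V\le c_k\}\), which has probability at least \(2^{-k}\). So the variance is at least \(2^{-k}(\Ex F_k(\tilde p))^2\), and
\[
\Ex F_k(\tilde p)\le2^{k/2}M\sigma .
\]

Both bounds also hold for \(F_k(\tilde p')\). On \(A_k\) we have \((-\tilde p'\cdot x(\tilde p))^+\le F_k(\tilde p')+d\). By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{k\ge1}\Ex\big[1_{A_k}F_k(\tilde p')\big]
&\le\sum_{k\ge1}\Big(\Pb(A_k)\,\Ex F_k(\tilde p')+\sqrt{\Pb(A_k)\operatorname{Var}F_k(\tilde p')}\Big)\\
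&\le(2+\sqrt2)M\sigma\sum_{k\ge1}2^{-k/2}=(4+3\sqrt2)M\sigma\le9M\sigma .\qedhere
\end{align*}
\end{proof}

\noindent{\bfseries\itshape Proof of the Auxiliary Theorem. }
(i) For each \(p\) in the finite support \(\Omega\), write \(z(p)=\int_Tz_t(p)\,d\mu\), where \(z_t(p)\) is a net trade for almost all \(t\). By Lemma \ref{rp}(i),
\[
\big((p-p')\cdot z(p)\big)^+\le\int_T\big(-p'\cdot z_t(p)\big)^+d\mu .
\]
By Lemma \ref{rp}(ii), Lemma \ref{conc} applies to almost every agent, with \(V=V_t\), the bound \(M(t)\) and \(d=0\). Integrating over \(T\) gives \eqref{law}.

(ii) Inequality \eqref{law} holds for every joint distribution with the given marginals. By linear programming duality there are \(\alpha,\alpha':\Omega\to\R\) with
\[
\alpha(p)+\alpha'(p')\ge(-p'\cdot z(p))^+\ \text{ for all }p,p'\in\Omega,\qquad \Ex[\alpha(\tilde p)+\alpha'(\tilde p)]\le9M\sigma .
\]
Moving a constant from one function to the other, we may assume \(\min\alpha'=0\). Then both functions are non-negative. By Markov's inequality, the set \(\Omega_0=\{\alpha+\alpha'\le9M\sigma/\delta\}\) has probability at least \(1-\delta\). For \(p,p'\in\Omega_0\) we have \(p'\cdot z(p)\ge-18M\sigma/\delta\), while \(p'\cdot z(p')=0\). Take for \(C\) the convex hull of \(z(\Omega_0)\).
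\qed

\section{Proofs of the Main Theorems}

\noindent{\bfseries\itshape Proof of Main Theorem \ref{global}. }

\step{1} We prove (i). Assume \eqref{summing}, and let \(u_1,\dots,u_m\) lie in the unit ball of \(W\). We claim that there are finitely many \(w_n\in E\) and numbers \(a_{jn}\in[-1,1]\) with
\begin{equation}\label{finite}
Ru_j=\sum_na_{jn}w_n\quad(1\le j\le m),\qquad\sum_n\norm{w_n}\le\pi+1 .
\end{equation}
Let \(\mathcal K\subset E^m\) be the set of tuples \((\sum_na_{jn}w_n)_j\) formed by finite sums with \(|a_{jn}|\le1\) and \(\sum_n\norm{w_n}\le\pi\). It is convex. For \(q_1,\dots,q_m\in E^*\),
\[
\sup_{(y_j)\in\mathcal K}\sum_jq_j\cdot y_j\ \ge\ \pi\sup_{\norm{x}\le1}\sum_j|q_j\cdot x|\ \ge\ \sum_j\norm{R^*q_j}\ \ge\ \sum_jq_j\cdot Ru_j .
\]
By the Hahn--Banach theorem, \((Ru_j)_j\) is in the closure of \(\mathcal K\). Choose \((y_j)\in\mathcal K\) with \(\sum_j\norm{Ru_j-y_j}\le1\), and add the vectors \(Ru_j-y_j\) to the list of the \(w_n\). This proves \eqref{finite}.

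Let \(\varphi\in C(\Delta,W)\) and \(\delta_k=2^{-k}(1+\norm{\varphi})\). By uniform continuity, a function in \(C(\Delta,W)\) of norm at most \(\delta_k\) lies within \(\delta_{k+1}\) of a function \(\delta_k\sum_j\theta_{kj}(\cdot)u_{kj}\). Here \((\theta_{kj})_j\) is a finite continuous partition of unity and \(\norm{u_{kj}}\le1\). Applying this to successive remainders, we obtain
\[
\varphi(p)=\sum_{k\ge0}\delta_k\sum_j\theta_{kj}(p)u_{kj}.
\]
Using \eqref{finite} for each \(k\) gives
\[
R\varphi(p)=\sum_{k,n}\Big(\sum_j\theta_{kj}(p)a_{kjn}\Big)\delta_kw_{kn}.
\]
The coefficients are continuous with values in \([-1,1]\), and \(\sum_{k,n}\delta_k\norm{w_{kn}}<\infty\). Lemma \ref{series} now proves (i).

\step{2} We prove (ii). Suppose that, for some \(M\), the closure of the set in (ii) contains the closed ball with center \(\varphi_0\) and radius \(\delta>0\). We show that \(R^*\) is absolutely summing.

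Let \(q_1,\dots,q_m\) and \(s\) be as in Lemma \ref{rigid}, and take the prices \(p_{\gamma i}\) provided there. Suppose that a price independent economy of volume at most \(M\) rationalizes \(z_\varphi\). For almost every \(t\), the corresponding net trades satisfy \eqref{rigidineq} with \(3sM(t)\) on the right. Integrate over \(T\) and use \(q_i\cdot v=0\). This gives
\begin{equation}\label{test}
\frac1{|\Gamma|}\sum_{\gamma}\sum_i\big|q_i\cdot R\varphi(p_{\gamma i})\big|\le3sM .
\end{equation}
The left side is a continuous seminorm in \(\varphi\). So \eqref{test} holds for \(\varphi_0\pm\delta\varphi_1\) whenever \(\norm{\varphi_1}\le1\), and therefore also for \(\delta\varphi_1\).

The prices \(p_{\gamma i}\) are distinct. Hence, given any \(u_1,\dots,u_m\) in the unit ball of \(W\), we can choose such a \(\varphi_1\) with \(\varphi_1(p_{\gamma i})=u_i\) for all \(\gamma\) and \(i\). Taking the supremum over the \(u_i\) yields
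\[
\sum_i\norm{R^*q_i}\le\frac{3M}\delta\,s .
\]
This bound is trivial when \(s=0\), so it holds for all finite families vanishing at \(v\).

For an arbitrary family, write \(q_i=q_i\circ\Pi_{\bar p}+(q_i\cdot v)\bar p\). The first terms vanish at \(v\), and \(\norm{\Pi_{\bar p}}\le\kappa\). Thus \eqref{summing} holds with \(\pi=3M\kappa/\delta+\norm{v}\norm{R^*\bar p}\). The last sentence of (ii) follows because every economy has finite volume.

\step{3} We prove (iii). Put \(u(x,p)=\ell(x-z_\varphi(p))\). This function is continuous, concave in \(x\) and strictly increasing in the direction \(v\). By \eqref{ell}, its only maximizer on \(\{x:p\cdot x\le0\}\) is \(z_\varphi(p)\). Give every agent the type provided by Lemma \ref{type}.
\qed

\vspace{5mm}
\noindent{\bfseries\itshape Proof of Main Theorem \ref{local}. }
It is clear that (b) implies (c).

\step{1} We show that (a) implies (b). One producer will account for \(S\). Let \(B=(-S)^{1/2}\) and \(L=1+\norm{B}^2\). Put \(X=[0,3L]v\), \(e=Lv\) and
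\[
Y=\big\{(y_0,Bx):\ \norm{x}\le\norm{B},\ -\tfrac12\norm{B}^2\le y_0\le-\tfrac12\norm{x}^2\big\}.
\]
Let utility be the first coordinate of consumption. The set \(Y\) is a continuous linear image of a bounded closed convex subset of a Hilbert space. So it is convex and weakly compact, and it contains \(0\). The satiation point \(3Lv\) dominates every point of \(e+Y\).

At the price \(p=(1,h)\), profit is maximized only by \((-\frac12\norm{Bh}^2,B^2h)\). The agent demands \((L+\frac12\norm{Bh}^2)v\), which is at most \(\frac32Lv\). We have therefore defined a type, and its net trade is
\[
(\norm{Bh}^2,-B^2h)=\Pi_p(0,Sh).
\]

Next write \(K=\sum_kK_k\), where the \(K_k\) have finite rank and \(\sum_k\norm{K_k}<\infty\). Take singular value decompositions
\[
K_kh=\sum_{j=1}^{n_k}s_{kj}(f_{kj}\cdot h)g_{kj},\qquad n_k\ge1,\quad 0\le s_{kj}\le\norm{K_k},
\]
with \((f_{kj})_j\) and \((g_{kj})_j\) orthonormal. Define
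\[
\zeta_1(h)=-Sh_0+\sum_k\sum_{j=1}^{n_k}\sin\big(n_kf_{kj}\cdot(h-h_0)\big)\,\frac{s_{kj}}{n_k}\,g_{kj}.
\]
The sines are weakly continuous in \(h\), and \(\sum_{k,j}s_{kj}/n_k\le\sum_k\norm{K_k}\). So Lemma \ref{series} gives a summable list of types with total net trade \(\Pi_p(0,\zeta_1(h))\).

The \(k\)th inner sum is continuously differentiable. Its derivative has norm at most \(\norm{K_k}\) everywhere and equals \(K_k\) at \(h_0\). Hence \(\zeta_1\) is continuously differentiable, with \(D\zeta_1(h_0)=K\). Adding the producer to the list, we obtain an economy with \(\zeta(h)=Sh+\zeta_1(h)\). This proves (b).

\step{2} Assume (c), and let \(M\) bound the volume. Put \(J_s=(J+J^*)/2\) and \(J_a=(J-J^*)/2\). Let \(a_1,b_1,a_2,b_2,\dots\) be an orthonormal sequence for which
\[
\alpha_j=\tfrac12(a_j\cdot J_sa_j+b_j\cdot J_sb_j)\to\alpha,\qquad\beta_j=b_j\cdot J_aa_j\to\beta .
\]
We show that
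\begin{equation}\label{claim}
\alpha\le0\quad\text{and}\quad\beta=0 .
\end{equation}

Fix integers \(m\ge3\) and \(n,N\ge1\), an angle \(\theta=\pm2\pi/m\), and a radius \(r\in(0,1-\norm{h_0})\). Let the angles \(\phi_j\) be independent and uniform on the multiples of \(2\pi/m\) modulo \(2\pi\). Put
\[
u_j(\phi)=(\cos\phi)\,a_j+(\sin\phi)\,b_j,
\]
\[
\xi=\frac r{\sqrt n}\sum_{j=N+1}^{N+n}u_j(\phi_j),\qquad
\xi'=\frac r{\sqrt n}\sum_{j=N+1}^{N+n}u_j(\phi_j+\theta).
\]
Both vectors have norm \(r\). The random prices \(\tilde p=(1,h_0+\xi)\) and \(\tilde p'=(1,h_0+\xi')\) have the same distribution. By Bessel's inequality, the width is at most \(2r/\sqrt n\). Let \(\Omega_N\) be the support.

For \(p\in\Omega_N\), write \(z(p)=\int_Tz_t(p)\,d\mu\) with net trades \(z_t(p)\). Define
\[
d_N(t)=\max\big\{(-p'\cdot z_t(p))^+:\ p,p'\in\Omega_N,\ V_t(p')\le V_t(p)\big\}.
\]
This function is measurable by A.5, since \(V_t(p)\) is the utility of a measurable selection of demanded bundles. It is at most \(cM(t)\). In a price independent economy it vanishes almost everywhere, by Lemma \ref{rp}(ii). Under A.9 it tends to zero almost everywhere as \(N\to\infty\), by Lemma \ref{rp}(iii), because every sequence \(p_N\in\Omega_N\) converges weak* to \((1,h_0)\). In both cases \(\int_Td_N\,d\mu\to0\). Applying Lemmas \ref{rp}(i) and \ref{conc} to each agent and integrating, we find
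\begin{equation}\label{upper}
\Ex\big[(\xi-\xi')\cdot\zeta(h_0+\xi)\big]\le\frac{18Mr}{\sqrt n}+\int_Td_N\,d\mu .
\end{equation}

We now evaluate the left side. By Fr\'echet differentiability,
\[
\norm{\zeta(h_0+h)-\zeta(h_0)-Jh}\le r\,\varepsilon(r)\quad\text{whenever }\norm{h}=r,
\]
where \(\varepsilon(r)\to0\) as \(r\to0\). The vectors \(u_j(\phi_j)\) and \(u_j(\phi_j+\theta)\) have mean zero, and different indices \(j\) are independent. So the term \(\zeta(h_0)\) and the cross terms contribute nothing. Since \(m\ge3\), we have \(\Ex\cos^2\phi_j=\Ex\sin^2\phi_j=\frac12\) and \(\Ex\cos\phi_j\sin\phi_j=0\). Hence
\[
\Ex\big[(u_j(\phi_j)-u_j(\phi_j+\theta))\cdot Ju_j(\phi_j)\big]=(1-\cos\theta)\alpha_j-(\sin\theta)\beta_j .
\]
Dividing \eqref{upper} by \(r^2\), we obtain
\[
\frac1n\sum_{j=N+1}^{N+n}\big[(1-\cos\theta)\alpha_j-(\sin\theta)\beta_j\big]
\le2\varepsilon(r)+\frac{18M}{r\sqrt n}+\frac1{r^2}\int_Td_N\,d\mu .
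\]
Let \(N\to\infty\), then \(n\to\infty\), and then \(r\to0\). Using both signs of \(\theta\), we conclude that
\[
\Big(1-\cos\frac{2\pi}m\Big)\alpha+|\beta|\sin\frac{2\pi}m\le0 .
\]
Thus \(\alpha\le0\). Dividing by \(\sin(2\pi/m)\) and letting \(m\to\infty\) gives \(\beta=0\).

\step{3} We deduce (a). Write \(J_s=J_s^+-J_s^-\) for the decomposition into positive and negative parts. Suppose that \(J_s^+\) is not compact. Then for some \(\lambda>0\) the spectral subspace of \(J_s\) for \([\lambda,\infty)\) is infinite dimensional. An orthonormal sequence in this subspace has \(\alpha_j\ge\lambda\) for all \(j\). After passing to a subsequence of pairs along which \(\alpha_j\) and \(\beta_j\) converge, we contradict \eqref{claim}.

Suppose next that \(J_a\) is not compact, and let \(\lambda>0\) be its distance from the compact operators. We choose pairs \((a_j,b_j)\) inductively. Let \(P\) be the orthogonal projection onto the orthogonal complement of the vectors already chosen. As \(J_a-PJ_aP\) has finite rank, \(\norm{PJ_aP}\ge\lambda\). Take a unit vector \(a_j\) in the range of \(P\) with \(\norm{PJ_aa_j}\ge\lambda/2\), and let \(b_j=PJ_aa_j/\norm{PJ_aa_j}\). Since \(J_a\) is skew, \(b_j\) is orthogonal to \(a_j\). Moreover \(\beta_j\ge\lambda/2\). Passing to a subsequence, we again contradict \eqref{claim}.

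Therefore (a) holds with \(S=-J_s^-\) and \(K=J_s^++J_a\).
\qed

\section{Concluding Remarks}

\noindent\textbf{Remark 1 } The failure in Corollary \ref{smd} occurs even when \(\zeta\) is linear. In the space \eqref{hilbert}, take an orthonormal sequence \((a_j)\) and let
\[
\zeta(h)=\sum_jj^{-1/3}(a_j\cdot h)a_j .
\]
The function \(z(1,h)=(-h\cdot\zeta(h),\zeta(h))\) belongs to \(\mathcal Z\), so price dependent preferences generate it. Let \(\tilde h=n^{-1/2}\sum_{j\le n}\epsilon_ja_j\), with independent fair signs \(\epsilon_j\). Take \(\tilde p=(1,\tilde h)\) and \(\tilde p'=(1,-\tilde h)\), so that \(\sigma=2n^{-1/2}\). Then \eqref{law} would require \(2n^{-1/3}\le18Mn^{-1/2}\) for every \(n\). So no price independent economy rationalizes \(z\).

\vspace{2mm}
\noindent\textbf{Remark 2 } The order \(M\sigma\) in \eqref{law} cannot be improved. Keep the random prices of Remark 1. Let \(w\) range over the \(2^n\) values of \(\tilde h\), and let \(b_w(h)\) be \(n\,w\cdot h\) truncated to \([-1,1]\). By Lemma \ref{series}, the function \(\zeta(h)=2^{-n}\sum_wb_w(h)w\) comes from a price independent economy of volume at most \(8\kappa^2\). Since \(n\,w\cdot\tilde h\) is an integer, Khintchine's inequality gives
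\[
(\tilde p-\tilde p')\cdot z(\tilde p)=\frac2n\,\Ex|\epsilon_1+\dots+\epsilon_n|\ge\frac{\sigma}{\sqrt3}.
\]

\vspace{2mm}
\noindent\textbf{Remark 3 } The Auxiliary Theorem also has content for finitely many commodities. Let \(E=\R^n\) with the maximum norm and the usual order, and let \(\tilde p_j=1+r\epsilon_j\) with \(0<r<1\). The average own-price effect for commodity \(j\) is
\[
g_j=\Ex[z_j(\tilde p)\mid\epsilon_j=1]-\Ex[z_j(\tilde p)\mid\epsilon_j=-1].
\]
Obtain \(\tilde p'\) by reversing the signs \(\epsilon_j\) for which \(g_j>0\). Here \(\sigma=2r\sqrt n\), and \eqref{law} gives
\[
\sum_{j=1}^ng_j^+\le18M\sqrt n
\]
in every price independent economy of volume at most \(M\). The volume bound by itself allows \(2Mn\). Thus the share of commodities with \(g_j\ge\delta M>0\) is at most \(18/(\delta\sqrt n)\).

\vspace{2mm}
\noindent\textbf{Remark 4 } Despite these restrictions, every non-empty weak* closed set \(A\subset\Delta\) is the set of equilibrium prices of a price independent convex exchange economy. This parallels Mas-Colell \cite{mc}. Fix \(p^*\in A\) and a compatible metric on \(\Delta\). With \(G\) as in \eqref{G}, Lemma \ref{series} generates
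\[
z(p)=\operatorname{dist}(p,A)\,\Pi_p(Gp^*-Gp).
\]
This function vanishes on \(A\). For \(p\notin A\) we have \(p^*\cdot z(p)=\operatorname{dist}(p,A)\sum_k((p^*-p)\cdot x_k)^2>0\), so \(z(p)\notin-E_+\).

\vspace{2mm}
\noindent\textbf{Remark 5 } For price independent economies, the proofs of the restrictions use only parts (i) and (ii) of Lemma \ref{rp} and an integrable bound on the chosen net trades. They therefore apply to locally nonsatiated utility maximizers with arbitrary consumption and production sets, as long as such a bound holds. For the implication from (c) to (a), the bound is needed only on a norm neighborhood of \(h_0\). A surjective derivative with a non-trivial kernel is thus possible only when net trades fail to be integrably bounded on every neighborhood of that price.

The results have three limitations. The preferences that we construct are continuous, convex and increasing in the numeraire, but we do not claim that they are monotone. Derivatives are characterized only in a Hilbert commodity space. Finally, Main Theorem \ref{global} characterizes classes of functions, and it does not give a complete test for a single function.

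\newpage
\end{document}
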